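# When Is No-Swap-Regret Learning Pareto-Optimal? A Dichotomy for Partial Monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner commits to an algorithm for a repeated finite game, and an optimizer with unknown payoffs best-responds. Arunachaleswaran, Collina and Schneider proved that if the learner sees the optimizer's play, then no-swap-regret algorithms are Pareto-optimal in almost every game. We ask what the learner must observe for this conclusion to hold.

We allow any finite signal structure that distinguishes at least two of the optimizer's actions, and we measure regret by the payoffs that the signals certify. We characterize the asymptotic menus of learning algorithms in this model, and show that for almost all payoffs the no-swap-regret algorithms still share a single menu.

Our main result is a dichotomy. The signal distributions of the optimizer's pure actions span a polytope. If each of them is a vertex, as happens whenever signals are deterministic, then no-swap-regret algorithms are Pareto-optimal for almost all payoffs. If one is not a vertex, and the learner has more actions than the polytope has vertices, then on an open set of payoffs every no-swap-regret algorithm is Pareto-dominated. In those games Pareto-optimal no-regret algorithms exist, and all of them are manipulable.

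## 1 Introduction

Which learning algorithm should an agent use against a strategic opponent whose goals it does not know? There is a strong case for minimizing swap regret. A no-swap-regret learner cannot be manipulated into conceding more than the Stackelberg value [DSS19]. Arunachaleswaran, Collina and Schneider [ACS24] added that all such learners are strategically equivalent and *Pareto-optimal*: no other algorithm does as well against every opponent and better against some.

Their learner observes the opponent's strategy in every round. A seller, however, may see only whether a sale occurred, and an employer only whether a project succeeded. Regret and swap regret have established analogues for such feedback [Rus99, LS16, Per11b]. Does the strategic case for them survive?

A small example shows that it can fail. The optimizer has three actions. Action $L$ produces signal 0, action $R$ produces signal 1, and action $C$ produces a fair coin. The learner sees only the signal. Its unnormalized payoffs are as follows.

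| | idle | guard |
|---|---|---|
| $L$ or $R$ | 1 | 0 |
| $C$ | −3 | 4 |

A no-swap-regret learner idles when the signal frequency is within $1/16$ of 0 or 1. Otherwise it cannot rule out frequent use of $C$, and it guards with probability $1/2$. It never averages more than 1.

Now let the learner also offer a schedule. It guards in odd rounds, in which the optimizer should play $C$. It idles in even rounds, in which the optimizer must alternate between $L$ and $R$. The only undetectable way to cheat is to replace $C$ by a coin flip between $L$ and $R$, and this produces an outcome that was available already. So the offer never hurts the learner, and an optimizer who follows it gives the learner $5/2$.

We show that this kind of imitation is the only obstruction to Pareto-optimality, apart from a null set of payoffs.

### 1.1 Our results and techniques

The *flag* of an optimizer action lists the signal distribution that it produces against each learner action. The *menu* of an algorithm is the set of long-run distributions over action pairs that an optimizer can induce against it. We assume throughout that there are at least two distinct flags.

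- **We characterize all menus** (Theorem 3.1). A closed convex set is a menu exactly when it is approachable and closed under undetectable deviations.
- **Strategic equivalence survives** (Theorem 3.4). For almost all payoffs, every no-swap-regret algorithm has the same menu. It is a polytope, and every no-regret menu contains it.
- **No-regret is always compatible with Pareto-optimality** (Theorem 4.3). Only a no-regret algorithm can dominate a no-regret algorithm, and a Pareto-optimal no-regret algorithm always exists.
- **For no-swap-regret there is a dichotomy** (Theorem 4.1). If every flag is a vertex of the convex hull of the flags, no-swap-regret algorithms are Pareto-optimal for almost all payoffs. Otherwise, provided the learner has more actions than the hull has vertices, they are all dominated on an open set of payoffs.

The proof in [ACS24] uses the fact that the no-swap-regret menu contains the learner's favorite outcome. This forces a dominating menu to be smaller, and there is no smaller menu. Under partial monitoring the favorite outcome may be missing, even with deterministic signals, so we must also exclude *larger* menus.

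We express domination as monotonicity of a difference of support functions along the learner's payoff. Symmetries between indistinguishable actions turn this one direction into a cone of directions. An induction over faces of the menu then shows that the difference vanishes.

For the converse we construct an offer such that every undetectable deviation from it is a mixture of outcomes of two kinds. Outcomes of the first kind were available before. Outcomes of the second kind are better for the learner than anything that was.

### 1.2 Takeaways and future directions

With full information, a no-regret learner can be both non-manipulable and Pareto-optimal. With noisy signals it may have to choose (Corollary 5.3). The dividing line differs from the usual one in partial monitoring, which asks whether payoff differences can be estimated. Deterministic signals may hide almost everything about payoffs and still fall on the good side. A success-or-failure signal that depends only on the optimizer's action, with three different success probabilities, falls on the bad side.

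Our dichotomy classifies signal structures. It does not decide which individual payoffs are bad for a bad structure, and it does not describe all Pareto-optimal menus. We also do not know how far the requirement on the number of learner actions can be relaxed. Finally, Theorem 4.3 uses compactness, and an efficient construction would be valuable.

### 1.3 Related work

Strategizing against learners was studied in [BMSW18, DSS19, MMSS22]. Menus and Pareto-optimality come from [ACS24], as does the idea of offering a schedule with a fallback algorithm. Later work treats optimal commitment against a prior [ACS25], polytope games with observed strategies [ACM+25], and several learners [CFLW26]. Su and Vlatakis-Gkaragkounis [SV26] study strategic play against regularized learners with noisy scores. We know of no earlier treatment of menus or Pareto-optimality under general partial monitoring.

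Our regret benchmark is Rustichini's [Rus99]. Internal regret in this setting was developed by Lehrer and Solan [LS16] and Perchet [Per11b], who also showed that finitely many mixed responses suffice. Condition (a) of Theorem 3.1 is Perchet's approachability condition [Per11a]; see also [MPS14]. Lemmas 3.2 and 3.3 are versions of his calibration arguments, included for completeness.

Testing a schedule in blocks follows Radner's review strategies [Rad85]. Undetectable deviations are a standard constraint in games and contracts with imperfect monitoring [Leh92, Rah12].

## 2 Model and preliminaries

The optimizer has actions $[m]$ and the learner has actions $[n]$. Their payoffs $u_O,u_L\in[-1,1]^{m\times n}$ are extended bilinearly to mixed actions. A *monitoring structure* assigns to each pair $(i,j)$ a distribution $H_{ij}$ on a finite set of signals. The learner knows $u_L$ and $H$, but not $u_O$.

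In each round $t\le T$, the learner privately draws a mixed action $y_t\in\Delta_n$, using its own past draws and observations. At the same time the optimizer chooses $x_t\in\Delta_m$. It may randomize, and it knows everything that happened in earlier rounds. Actions $i_t\sim x_t$ and $j_t\sim y_t$ are then drawn. The learner observes only $j_t$ and a signal $\omega_t\sim H_{i_tj_t}$.

**Flags.** The *flag* of action $i$ is $h_i=(H_{ij})_{j\in[n]}$. Put
$$h(x)=\sum_i x_ih_i,\qquad \mathcal F=\operatorname{conv}\{h_1,\dots,h_m\},\qquad X(\mu)=\{x\in\Delta_m:h(x)=\mu\}.$$
The learner cannot distinguish the strategies in $X(\mu)$. We assume that $\mathcal F$ is not a single point.

All flags have the same coordinate sum, so affine functions on $\mathcal F$ extend to linear ones. Hoffman's error bound for linear systems [Hof52] gives a constant $C$, depending only on $H$, such that
$$\operatorname{dist}(x,X(\mu))\le C\|h(x)-\mu\|\qquad(x\in\Delta_m,\ \mu\in\mathcal F).\tag{1}$$

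**Menus.** A *correlated strategy profile* (CSP) is a matrix $\varphi\in\Delta_{mn}$. We write $\varphi_i\in\mathbb R^n$ for its $i$th row, and $h(\varphi)$ for the flag of its marginal on $[m]$. The *realized CSP* of a play is $\frac1T\sum_t x_t\otimes y_t$.

An algorithm $\mathcal A$ specifies a learner strategy for each horizon $T$. The expected CSPs that optimizer strategies can induce at horizon $T$ form a convex set. If the closures of these sets converge in Hausdorff distance, then $\mathcal A$ is *consistent*, and the limit is its *menu* $\mathcal M(\mathcal A)$. As in [ACS24], we compare consistent algorithms.

The optimizer picks its favorite point of the menu and breaks ties in the learner's favor. The learner therefore receives
$$V_L(\mathcal M,u_O)=\max\{u_L(\varphi):\varphi\text{ maximizes }u_O\text{ on }\mathcal M\}.$$
A menu $\mathcal M'$ *weakly dominates* $\mathcal M$ if $V_L(\mathcal M',u_O)\ge V_L(\mathcal M,u_O)$ for every $u_O$. It *Pareto-dominates* $\mathcal M$ if, in addition, the inequality is strict for some $u_O$. A menu is *Pareto-optimal* if no menu for the same monitoring structure Pareto-dominates it. We apply these terms to algorithms through their menus. Rescaling $u_O$ changes nothing, so we let it range over all of $\mathbb R^{m\times n}$.

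**Classes of learning algorithms.** Define
$$W(\mu,y)=\min_{x\in X(\mu)}u_L(x,y),\qquad w(\mu)=\max_yW(\mu,y),\qquad \mathsf{BR}(\mu)=\arg\max_yW(\mu,y).$$
Thus $W(\mu,y)$ is the payoff that $y$ guarantees when the flag is $\mu$. It is concave in $y$, convex in $\mu$, and jointly continuous by (1). In particular, $w$ is convex.

An algorithm is *no-regret* if every expected CSP satisfies $u_L(\varphi)\ge w(h(\varphi))-o(1)$. A menu is *no-regret* if all its points satisfy $u_L(\varphi)\ge w(h(\varphi))$.

For swap regret we follow the labelled formulation used in partial monitoring. In each round the learner privately draws a label $k_t$ from a finite list and plays the mixed action $y^{k_t}$ attached to it. The list may depend on $T$, and different labels may carry the same mixed action. Let $T_k$ count the rounds with label $k$, and let $\bar x_k$ be the average of $x_t$ over those rounds. The algorithm is *no-swap-regret* if it has such a description with
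$$\mathbb E\sum_k\frac{T_k}{T}\Big[w(h(\bar x_k))-W(h(\bar x_k),y^k)\Big]=o(1).\tag{2}$$

All error terms are uniform over optimizer strategies. When $h$ is injective and the labels are the pure actions, (2) is ordinary swap regret. Some papers use the realized payoff in place of $W$, which is a weaker requirement. Our statements about no-swap-regret algorithms refer to (2).

Finally, a consistent algorithm is *non-manipulable* if no optimizer can obtain from its menu more than the Stackelberg value
$$\max\{u_O(x,y):x\in\Delta_m,\ y\in\mathsf{BR}(h(x))\}.$$

**A genericity assumption.** Let $J(x)=\arg\max_ju_L(x,j)$. We call $u_L$ *non-degenerate* if, for every $x\in\Delta_m$, the rows in the support of $x$, restricted to $J(x)$, span $\mathbb R^{J(x)}$ modulo constant vectors.

This holds outside finitely many hypersurfaces. Indeed, suppose that every matrix $(u_L(i,j)-u_L(i,j_0))_{i\in I,\,j\in J\setminus\{j_0\}}$ has full rank. For $I=\operatorname{supp}x$ and $j_0\in J=J(x)$, the rows are linearly dependent. The rank must therefore be $|J|-1$.

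## 3 From signals to menus

### 3.1 Which sets are menus

With full information, every closed convex set of CSPs containing a menu is itself a menu [ACS24]. Here, a learner who offers one outcome must also tolerate all of its imitations.

A *disguise* is a column-stochastic $m\times m$ matrix $P$ with $Pe_i\in X(h_i)$ for every $i$. It sends a CSP $\varphi$ to $P\varphi$. The disguises form a polytope that is closed under multiplication.

**Theorem 3.1.** *A closed convex set $\mathcal M\subseteq\Delta_{mn}$ is a menu if and only if*

*(a) for every $\mu\in\mathcal F$ there is a $y\in\Delta_n$ with $X(\mu)\otimes y\subseteq\mathcal M$, and*

*(b) $P\mathcal M\subseteq\mathcal M$ for every disguise $P$.*

We need two lemmas. When $y_t$ has full support, let $\hat\mu_t$ be the vector with entry $1/y_{t,j_t}$ in coordinate $(j_t,\omega_t)$ and zeros elsewhere. Conditionally on the past and on both players' mixed actions, its mean is $h(x_t)$.

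**Lemma 3.2.** *Fix finitely many mixed actions $y^k$ and linear functions $\ell_k$ of the flag, and put $\gamma=T^{-1/4}$. There is an algorithm that draws labels $k_t$, plays $(1-\gamma)y^{k_t}+\gamma\mathbf 1/n$, and guarantees*
$$\mathbb E\sum_k\frac{T_k}T\Big[\max_{k'}\ell_{k'}(h(\bar x_k))-\ell_k(h(\bar x_k))\Big]=O(T^{-1/4}).$$

*Proof.* Run the full-information algorithm of Blum and Mansour [BM07] on the labels, with rewards $\ell_k(\hat\mu_t)$. Draw $k_t$ from its output distribution $\rho_t$. For a fixed number of labels and rewards bounded by $R$, its swap regret is $O(R\sqrt T)$ on every sequence. Here $R=O(1/\gamma)$, so for all $k,k'$,
$$\sum_t\rho_{t,k}(\ell_{k'}-\ell_k)(\hat\mu_t)\le O(T^{3/4}).$$
The vectors $\rho_{t,k}\hat\mu_t-\mathbf 1[k_t=k]h(x_t)$ are martingale differences of size $O(1/\gamma)$. Their sum has expected norm $O(T^{3/4})$. Hence the positive part of $T_k(\ell_{k'}-\ell_k)(h(\bar x_k))$ has expectation $O(T^{3/4})$. Sum over $k$ and $k'$. ∎

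**Lemma 3.3.** *Let $\mathcal M$ be closed and convex and satisfy (a). For every $\varepsilon>0$, some algorithm keeps the expected distance from the realized CSP to $\mathcal M$ below $O(\varepsilon)+o(1)$.*

*Proof.* Take an $\varepsilon$-net $\{\mu^k\}$ of $\mathcal F$, and choose $y^k$ with $X(\mu^k)\otimes y^k\subseteq\mathcal M$. Apply Lemma 3.2 with $\ell_k(\mu)=2\langle\mu^k,\mu\rangle-\|\mu^k\|_2^2$. This gives
$$\mathbb E\sum_k\frac{T_k}T\|h(\bar x_k)-\mu^k\|_2^2\le\varepsilon^2+o(1).$$
The realized CSP is $\sum_k(T_k/T)\,\bar x_k\otimes y^k+o(1)$. The claim follows from (1) and convexity. ∎

*Proof of Theorem 3.1.* **Necessity.** Suppose that the optimizer always plays some $x\in X(\mu)$. The law of the learner's observations depends only on $\mu$. The expected CSP is therefore $x\otimes\bar y_T$, with the same $\bar y_T$ for all such $x$. Any limit point of $\bar y_T$ proves (a).

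For (b), the optimizer runs a given strategy on fictitious actions $i_t$, while actually playing $Pe_{i_t}$. This leaves the joint law of the fictitious actions, the learner's play and the signals unchanged. The expected CSP changes from $\varphi$ to $P\varphi$. Both arguments also apply to limits along a subsequence of horizons.

**Sufficiency.** Fix $\varepsilon>0$ and a finite $\varepsilon$-net of $\mathcal M$, and let $L=\lceil\sqrt T\rceil$. The learner proceeds in three stages.

1. The optimizer names a point $\varphi$ of the net in binary. The learner plays an action $j$ for which $H_{ij}\ne H_{i'j}$ for some $i,i'$. Each bit is sent by playing $i$ or $i'$ for $L$ rounds. The learner decodes the signals as some point of the net.
2. Play continues in blocks of length $L$. Each block has a segment of length $L\|\varphi_i\|_1+O(1)$ for every nonzero row $i$. In this segment the learner plays $(1-\varepsilon)\varphi_i/\|\varphi_i\|_1+\varepsilon\mathbf 1/n$. The block *passes* if $\|\sum_t(\hat\mu_t-h_i)\|\le\varepsilon L$ on each of its segments $i$.
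3. After the first block that does not pass, the learner runs the algorithm of Lemma 3.3 for the remaining rounds.

By Azuma's inequality and a union bound, with probability $1-o(1)$ we have $\|\sum_t(\hat\mu_t-h(x_t))\|\le\varepsilon L$ on every segment. An optimizer who names $\varphi$ and plays $i$ in segment $i$ therefore induces $\varphi$, up to $O(\varepsilon)+o(1)$.

Now consider any optimizer, on the same high-probability event. In a passing block, $\|\sum_t(h(x_t)-h_i)\|\le2\varepsilon L$ on segment $i$. By (1), the sum of the $x_t$ on that segment is within $O(\varepsilon L)$ of its length times some $x^i\in X(h_i)$. These vectors, with $x^i=e_i$ for the zero rows, are the columns of a disguise $P$. The block's CSP is thus within $O(\varepsilon)+o(1)$ of $P\varphi$, which lies in $\mathcal M$ by (b).

Stage 1, the failed block and any incomplete block take $o(T)$ rounds. Stage 3 either takes at most $L$ rounds or is covered by Lemma 3.3. So the set of expected CSPs is within Hausdorff distance $O(\varepsilon)+o(1)$ of $\mathcal M$. Finally, let $\varepsilon$ tend to zero sufficiently slowly with $T$. ∎

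### 3.2 The no-swap-regret menu

Define
$$\mathcal N=\operatorname{conv}\{x\otimes y:x\in\Delta_m,\ y\in\mathsf{BR}(h(x))\}.$$
A consistent algorithm is non-manipulable exactly when its menu is contained in $\mathcal N$.

**Theorem 3.4.** *The set $\mathcal N$ is a polytope and a no-regret menu, and no-swap-regret algorithms exist. If $u_L$ is non-degenerate, then every no-regret menu contains $\mathcal N$, and every no-swap-regret algorithm is consistent with menu $\mathcal N$.*

*Proof.* **A finite list of responses.** Let $Q$ be the polyhedron of pairs $(y,\ell)$, where $y\in\Delta_n$ and $\ell$ is a linear function on the span of the flags, subject to
$$\ell(h_i)\le u_L(i,y)\qquad\text{for all }i.$$
By linear programming duality, $W(\mu,y)=\max\{\ell(\mu):(y,\ell)\in Q\}$. The polyhedron contains no line, and its recession directions do not change $y$. Writing $(y^k,\ell_k)$ for its vertices, we get
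$$w(\mu)=\max_k\ell_k(\mu),\qquad \mathsf{BR}(\mu)=\operatorname{conv}\{y^k:\ell_k(\mu)=w(\mu)\}.\tag{3}$$
Hence $\mathcal N$ is the convex hull of the finitely many polytopes $R_k\otimes y^k$, where $R_k=\{x\in\Delta_m:\ell_k(h(x))=w(h(x))\}$. It satisfies (a) and (b) by definition, and it is no-regret because $w$ is convex. Since $W(\mu,y^k)\ge\ell_k(\mu)$, Lemma 3.2 applied to these vertices gives a no-swap-regret algorithm.

**Each relevant vertex is uniquely optimal somewhere.** Assume non-degeneracy, and fix $k$ with $R_k\ne\emptyset$. Let $I$ be the set of rows whose constraints are tight at $(y^k,\ell_k)$, and let $J=\operatorname{supp}y^k$. For every $(y,\ell)\in Q$ and every $x$,
$$\ell(h(x))\le u_L(x,y)\le\max_ju_L(x,j).\tag{4}$$
Choose $\mu\in h(R_k)$. By the minimax theorem, some $x^*\in X(\mu)$ has $\max_ju_L(x^*,j)=w(\mu)$. Equality holds in (4) for $x^*$ and vertex $k$, so $\operatorname{supp}x^*\subseteq I$ and $J\subseteq J(x^*)$.

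Non-degeneracy gives a signed vector $z$, supported on $\operatorname{supp}x^*$, such that $u_L(\mathbf 1_I+z,\cdot)$ equals $\mathbf 1_J$ plus a constant on $J(x^*)$. Normalize $x^*+\eta(\mathbf 1_I+z)$ for a small $\eta>0$. The resulting $x'$ has support $I$ and satisfies $J(x')=J$.

Equality in (4) at $x'$ holds exactly when all constraints in $I$ are tight and $y$ is supported on $J$. These conditions determine vertex $k$. So it is the unique maximizer of $\ell(h(x'))$ over $Q$.

**Every no-regret menu $\mathcal M$ contains $\mathcal N$.** If $X(\mu)\otimes y\subseteq\mathcal M$, the no-regret property gives $y\in\mathsf{BR}(\mu)$. For $x\in R_k$ and $0<\eta<1$, vertex $k$ is uniquely optimal at the flag of $x_\eta=(1-\eta)x+\eta x'$. Condition (a) therefore gives $x_\eta\otimes y^k\in\mathcal M$. Let $\eta\to0$.

**No-swap-regret algorithms stay near $\mathcal N$.** By compactness and continuity, for every $\varepsilon>0$ there is a $C_\varepsilon$ such that, for all $x$ and $y$,
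$$\operatorname{dist}(x\otimes y,\mathcal N)\le\varepsilon+C_\varepsilon\big[w(h(x))-W(h(x),y)\big].\tag{5}$$
By (2), every subsequential limit of the finite-horizon sets lies in $\mathcal N$. Such a limit is no-regret and satisfies (a), so the previous step shows that it also contains $\mathcal N$. The compact convex subsets of $\Delta_{mn}$ form a compact space, so the whole sequence converges to $\mathcal N$. ∎

## 4 Characterizing when no-swap-regret is Pareto-optimal

We can now state the main result. Let $r$ be the number of vertices of $\mathcal F$.

**Theorem 4.1.** *Fix a finite monitoring structure with at least two distinct flags.*

1. *If every $h_i$ is a vertex of $\mathcal F$, then for almost every $u_L$, all no-swap-regret algorithms are Pareto-optimal.*
2. *Suppose that some $h_i$ is not a vertex of $\mathcal F$, and that $n>r$. There is a $c>0$ with the following property. For every $\varepsilon>0$, there is a nonempty open set of non-degenerate payoffs $u_L$, for each of which one no-regret algorithm Pareto-dominates all no-swap-regret algorithms. It earns at least $c$ against a nonempty open set of optimizers, while they earn at most $\varepsilon$ against every optimizer.*

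Deterministic signals give flags with entries in $\{0,1\}$, so they always fall under part 1. The condition $n>r$ can be met by adding learner actions that copy the signals of existing ones. This does not change which optimizer strategies can be distinguished.

We prove part 1 in this section and part 2 in Section 5.

### 4.1 Pareto-domination and support functions

For a compact convex set $K$, let $\sigma_K(u)=\max_{\varphi\in K}u(\varphi)$, and let $K^u$ be the face on which this maximum is attained. The next lemma recasts the two-dimensional argument of [ACS24, Section 4.2] in a form that can be iterated.

**Lemma 4.2.** *Let $K$ and $K'$ be nonempty compact convex sets, and put $D=\sigma_{K'}-\sigma_K$.*

1. *$K'$ weakly dominates $K$ if and only if $D$ is nondecreasing along $u_L$.*
2. *The directions along which $D$ is nondecreasing form a convex cone.*
3. *If $D(v)=0$, then $D(u+tv)\to\sigma_{(K')^v}(u)-\sigma_{K^v}(u)$ as $t\to\infty$. The limit is nondecreasing along every direction along which $D$ is.*
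4. *If $D$ is nondecreasing along $g$ and $(K')^g=K^g$, then $K'\subseteq K$.*

*Proof.* The right derivative of the Lipschitz function $t\mapsto\sigma_K(u+tu_L)$ is $V_L(K,u+tu_L)$. This proves part 1, and part 2 is immediate.

For part 3, note that
$$\sigma_K(u+tv)-t\sigma_K(v)=\max_{\varphi\in K}\big[u(\varphi)-t(\sigma_K(v)-v(\varphi))\big].$$
By compactness, this tends to $\sigma_{K^v}(u)$. In part 4, it follows that $D(u)\le\lim_tD(u+tg)=0$ for every $u$. ∎

**Theorem 4.3.** *For every $u_L$, any menu that weakly dominates a no-regret menu is no-regret. Every menu is weakly dominated by a Pareto-optimal menu. In particular, a Pareto-optimal no-regret algorithm exists.*

*Proof.* Let $\mathcal M'$ weakly dominate the no-regret menu $\mathcal M$. Put $c_k(i,j)=\ell_k(h_i)$, with $\ell_k$ as in (3). By (a), every menu contains a CSP supported on any given row. Both support functions therefore equal $\max_i\ell_k(h_i)$ at $c_k$. Lemma 4.2 gives
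$$\sigma_{\mathcal M'}(c_k-u_L)\le\sigma_{\mathcal M}(c_k-u_L)\le0.$$
By (3), $\mathcal M'$ is no-regret.

For the second claim, Theorem 3.1 and Lemma 4.2 show that the menus weakly dominating a given menu form a compact family. Let $u$ be a standard Gaussian matrix. Integration by parts gives
$$\mathbb E\,V_L(\mathcal M,u)=\mathbb E\big[\sigma_{\mathcal M}(u)\langle u,u_L\rangle\big].$$
This quantity, the learner's payoff at the Steiner point of $\mathcal M$, is continuous in $\mathcal M$. Let $\mathcal M^*$ maximize it over the family.

If $\mathcal M'$ weakly dominates $\mathcal M^*$, then their values $V_L$ agree for almost every $u$. The Lipschitz function $\sigma_{\mathcal M'}-\sigma_{\mathcal M^*}$ is then constant along $u_L$, so the values agree for every $u$. Thus $\mathcal M^*$ is Pareto-optimal. ∎

### 4.2 The case in which every flag is a vertex

Let $\mu_1,\dots,\mu_r$ be the vertices of $\mathcal F$, and call $A_s=\{i:h_i=\mu_s\}$ a *class*. In this subsection the classes partition $[m]$. We have $X(\mu_s)=\Delta(A_s)$, so any reassignment of actions within classes is a disguise.

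The rows in $A_s$ define a zero-sum game with value $w_s=w(\mu_s)$. Let $\alpha_s\in\Delta(A_s)$ be a minimax strategy, so that $u_L(\alpha_s,j)\le w_s$ for every $j$. We assume that:

- $u_L$ is non-degenerate;
- one value, say $w_1$, is strictly larger than the others;
- $\mathsf{BR}(\mu_1)$ is a single point $y^*$.

These conditions hold for almost every $u_L$. For the second, add a separate constant to the payoffs of each class. For the third, add a vector $v\in\mathbb R^n$ to every row of a class. The value is convex in $v$, and every maximin strategy is a subgradient, so the maximin strategy is unique for almost every $v$.

Let $\mathcal M$ be a menu that weakly dominates $\mathcal N$. By Theorems 4.3 and 3.4, it is no-regret and contains $\mathcal N$. We will show that $\mathcal M=\mathcal N$.

**Lemma 4.4.** *Every $\varphi\in\mathcal M$ supported on the rows $A_1$ belongs to $\mathcal N$.*

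*Proof.* For each nonzero row $a$, put $y_a=\varphi_a/\|\varphi_a\|_1$. Disguise $a$ as an action of $A_1$ that minimizes $u_L(\cdot,y_a)$. The resulting CSP is no-regret, so
$$\sum_a\|\varphi_a\|_1W(\mu_1,y_a)\ge w_1.$$
Hence every $y_a$ equals $y^*$. ∎

For a set $I\subseteq[m]$ that meets every class, let $\mathcal M_I$ and $\mathcal N_I$ be the faces of $\mathcal M$ and $\mathcal N$ consisting of the CSPs supported on $I$. Regard them as subsets of $\mathbb R^{I\times n}$, and put
$$D_I=\sigma_{\mathcal M_I}-\sigma_{\mathcal N_I}\ge0.$$
Call a class *split* if it contains at least two actions of $I$.

**Lemma 4.5.** *Let $\pi:I\to[m]$ be an injection that preserves classes. Then $D_I$ is nondecreasing along the payoff $u^\pi(a,j)=u_L(\pi(a),j)$.*

*Proof.* The faces $\mathcal M_{\pi(I)}$ and $\mathcal N_{\pi(I)}$ minimize the mass outside $\pi(I)$, and both minima are zero. By Lemma 4.2, $D_{\pi(I)}$ is nondecreasing along $u_L$.

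Extend $\pi$ to a class-preserving permutation of $[m]$. It and its inverse are disguises, so it identifies $(\mathcal M_I,\mathcal N_I)$ with $(\mathcal M_{\pi(I)},\mathcal N_{\pi(I)})$. ∎

Draw $\pi$ at random, independently across classes. On a split class use a uniformly random injection. On any other class $A_s$, send its single action in $I$ to a sample from $\alpha_s$. Let $g=\mathbb E\,u^\pi$. Then $D_I$ is nondecreasing along $g$.

Rows of $g$ in the same class are equal. On a split class $A_s$ they equal the average of the rows of $u_L$ in $A_s$. On any other class they equal $u_L(\alpha_s,\cdot)$. In either case,
$$g(e_a\otimes y^*)\ge w_1\qquad(a\in I\cap A_1).\tag{6}$$

### 4.3 Completing the proof of part 1

We prove that $\mathcal M_I=\mathcal N_I$ by induction on $|I|$. Let $F'$ and $F$ be the faces of $\mathcal M_I$ and $\mathcal N_I$ that maximize $g$. By Lemma 4.2(4), it is enough to show that $F'=F$.

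If no class is split, the entries of $g$ in class $s$ are at most $w_s$. By (6), both maxima equal $w_1$, and $F'$ is supported on $A_1$. Lemma 4.4 gives $F'=F$.

Now suppose that some class is split. The induction hypothesis says:

> **(Z)** A point of $\mathcal M_I$ with a zero row in a split class belongs to $\mathcal N_I$.

Merging one row into another row of the same class is a disguise, and it preserves $g$. By (Z), the two maxima of $g$ are equal. Hence $F=F'\cap\mathcal N_I$, and both faces are closed under merging. Put $E=\sigma_{F'}-\sigma_F\ge0$. Merging rows in a maximizer and applying (Z) also gives:

> **(M)** If $u(a,\cdot)\ge u(a',\cdot)$ entrywise for two distinct actions $a,a'\in I$ of the same class, then $E(u)=0$.

We must show that $E\equiv0$. Since $F$ is a face of $\mathcal N$, its vertices have the form $x\otimes y$. Write $x(A_s)$ for the mass of $x$ on $A_s$.

**Case 1: at every vertex $x\otimes y$ of $F$, the function $u_L(\cdot,y)$ is constant on each split class of positive mass.**

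The constant on such a class $A_s$ is $W(\mu_s,y)\le w_s$. Therefore $g(x\otimes y)\le\sum_sx(A_s)w_s$. By (6), $F$ is supported on $A_1$. Applying (M) to the indicator of the rows outside $A_1$ shows that $F'$ is also supported on $A_1$. Lemma 4.4 gives $F'=F$.

**Case 2: this fails for some vertex and some split class $A_s$.**

There are then $b,b'\in A_s$ such that, with $d=u_L(b,\cdot)-u_L(b',\cdot)$, the linear function
$$\theta(\varphi)=\sum_{i\in I\cap A_s}\langle\varphi_i,d\rangle$$
is not identically zero on $F$. Let $\kappa=\max_F|\theta|>0$. Exchanging $b$ and $b'$ if necessary, assume that $\theta$ attains $+\kappa$. Fix distinct $a,a'\in I\cap A_s$, and put
$$\lambda=(e_a-e_{a'})\otimes d,\qquad \nu=(e_a+e_{a'})\otimes d.$$

*Step 1: $E$ is constant along $\lambda$.* We have $\lambda=u^\pi-u^{\pi'}$ for two injections of positive probability. They send $(a,a')$ to $(b,b')$ and $(b',b)$ respectively, and agree elsewhere. So for small $\eta>0$, both $g+\eta\lambda$ and $g-\eta\lambda$ are convex combinations of the $u^\pi$.

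By Lemmas 4.2 and 4.5, $E$ is nondecreasing along both directions. It is constant along $g$, because $g$ takes a single value on $F'$. Hence it is constant along $\lambda$.

*Step 2: $E$ is constant along $\nu$.* For $i\in\{a,a'\}$, let $G_i^{\pm}$ be the set of points of $F$ that satisfy $\theta=\pm\kappa$ and place all their mass in $A_s$ on row $i$. Let $p_i$ and $q_i$ be the support functions of $G_i^+$ and $G_i^-$. By merging, both sets $G_i^+$ are nonempty. The sets $G_i^-$ are both nonempty or both empty, and in the latter case we put $q_i=-\infty$.

At a vertex of $F$,
$$\lambda(x\otimes y)=(x_a-x_{a'})\langle d,y\rangle\le x(A_s)\,|\langle d,y\rangle|\le\kappa.$$
The equality cases show that
$$F^\lambda=\operatorname{conv}(G_a^+\cup G_{a'}^-),\qquad F^{-\lambda}=\operatorname{conv}(G_{a'}^+\cup G_a^-).$$
Step 1 and Lemma 4.2(3) now give two expressions for the same function of $t$:
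$$\begin{aligned}
E(u+t\nu)&=\sigma_{(F')^{\lambda}}(u+t\nu)-\max\{p_a(u)+\kappa t,\ q_{a'}(u)-\kappa t\}\\
&=\sigma_{(F')^{-\lambda}}(u+t\nu)-\max\{p_{a'}(u)+\kappa t,\ q_a(u)-\kappa t\}.
\end{aligned}$$
Each expression is locally convex in $t$, except possibly at the one point where the two terms of its maximum cross. If the $q_i$ are $-\infty$, there is no crossing. Otherwise the two crossing points coincide only when
$$p_a(u)+q_a(u)=p_{a'}(u)+q_{a'}(u).$$
Adding a positive constant to row $a$ of $u$ strictly increases the left side and leaves the right side unchanged. Thus, for a dense set of $u$, the function $t\mapsto E(u+t\nu)$ is locally convex everywhere, and hence convex.

This function is also bounded, because $E$ is Lipschitz and $E(t\nu)=0$ by (M). A bounded convex function on $\mathbb R$ is constant. Continuity extends this conclusion to every $u$.

*Step 3: $E$ vanishes.* By Steps 1 and 2, $E$ is constant along $v=e_a\otimes d$. The face $F^v$ is $G_a^+$. Let $G'=(F')^v$. Then $G_a^+\subseteq G'$, and Lemma 4.2(3) gives
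$$E=\sigma_{G'}-\sigma_{G_a^+}.$$
Evaluate this at the indicator of row $a'$. There $E$ vanishes by (M), and $\sigma_{G_a^+}$ vanishes by definition. So row $a'$ is zero throughout $G'$. By (Z), $G'\subseteq F$, and therefore $G'=G_a^+$. Thus $E\equiv0$.

This completes the induction. Taking $I=[m]$ gives $\mathcal M=\mathcal N$, so $\mathcal N$ is Pareto-optimal. Theorem 3.4 now proves part 1 of Theorem 4.1. ∎

## 5 Games in which no-swap-regret is dominated

Keep the notation $\mu_s$ and $A_s$, and let $B$ be the set of actions whose flags are not vertices. Assume that $B\ne\emptyset$ and $n>r$. Fix $i_0\in B$, and fix $a_s\in A_s$ for each $s$. We construct unnormalized payoffs and rescale them at the end.

### 5.1 The payoffs

For each $s$, choose an affine function $\delta_s$ on $\mathcal F$ with $\delta_s(\mu_s)=0$ and $\delta_s(h_i)\ge1$ for all $i\notin A_s$. Name $r+1$ of the learner's actions $0,1,\dots,r$. For a large parameter $\Lambda$, set
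$$u_L(i,0)=-\Lambda\mathbf 1[i\in B],\qquad u_L(i,s)=\frac1\Lambda-\delta_s(h_i)+\Lambda\mathbf 1[i\in B].\tag{7}$$
All other learner actions pay $-2\Lambda$. They are strictly dominated, also after a small perturbation, and so they never appear in $\mathsf{BR}$. Let $v^s=(e_0+e_s)/2$.

For $K\ge1$, consider the vectors $\sum_{s'}\beta_{s'}\mu_{s'}$ with
$$K\le\beta_s\le K+10,\qquad 1\le\beta_{s'}\le10\quad(s'\ne s).$$
Dividing each by $\sum_{s'}\beta_{s'}$ gives a compact set $\Gamma_s\subseteq\mathcal F$. As $K$ grows, $\Gamma_s$ approaches $\mu_s$. Fix $K$ so large that $\delta_s<\delta_{s'}$ on $\Gamma_s$ whenever $s'\ne s$.

**Lemma 5.1.** *For all sufficiently large $\Lambda$:*

1. *Action $s$ is the unique best reply to every action in $A_s$.*
2. *$\mathsf{BR}(\mu)=\{v^s\}$ for every $\mu\in\Gamma_s$.*
3. *$u_L\le2$ on $\mathcal N$.*

*Proof.* Part 1 follows directly from (7). Let $\tau(\mu)=\max\{x(B):x\in X(\mu)\}$. Every $X(\mu)$ also contains a point with $x(B)=0$. For $y$ supported on $\{0,\dots,r\}$ we therefore have
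$$u_L(x,y)=\sum_{s=1}^r y_s\Big(\frac1\Lambda-\delta_s(h(x))\Big)+\Lambda x(B)(1-2y_0),$$
$$W(\mu,y)=\sum_{s=1}^r y_s\Big(\frac1\Lambda-\delta_s(\mu)\Big)-\Lambda\tau(\mu)(2y_0-1)^+.$$

On $\Gamma_s$, every vertex has weight at least $\eta=1/(K+10r)$ in the defining mixture. So $\delta_s\ge\eta$ there. We also have $\tau\ge\eta$, because $h_{i_0}$ is a convex combination of the vertices and can replace an $\eta$ fraction of the mixture.

A maximizer of $W(\mu,\cdot)$ for $\mu\in\Gamma_s$ uses only actions $0$ and $s$. As a function of $y_0$, its payoff has slope $\delta_s-1/\Lambda$ below $1/2$, and slope $\delta_s-1/\Lambda-2\Lambda\tau$ above $1/2$. For large $\Lambda$ the first slope is positive and the second is negative. This proves part 2.

For part 3, let $y\in\mathsf{BR}(h(x))$. If $\delta_s(h(x))>1/\Lambda$ for all $s$, then $y_0\ge1/2$, and so $u_L(x,y)\le0$. Otherwise $x(B)\le\delta_s(h(x))\le1/\Lambda$ for some $s$, and $u_L(x,y)\le1+1/\Lambda$. ∎

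### 5.2 The offer

Put $z=(2r-1)e_0+2\sum_{s=1}^re_s$. This vector places one more unit of mass on $\{1,\dots,r\}$ than on $0$, so it earns $\Lambda-O(1)$ against actions in $B$. For every $s$ it also has the decomposition
$$z=e_s+2v^s+4\sum_{s'\ne s}v^{s'}.\tag{8}$$
The learner will offer the CSP
$$\psi=\frac1Z\Big(e_{i_0}\otimes z+\sum_{s=1}^re_{a_s}\otimes(z+Kv^s)\Big),$$
where the normalizing constant $Z$ does not depend on $\Lambda$.

**Lemma 5.2.** *Fix a sufficiently large $\Lambda$. For every learner payoff in some neighborhood of (7), with $\mathcal N$ defined by that payoff, the following hold. The learner's payoff is at most 3 on $\mathcal N$. Moreover, $P\psi\in\mathcal N$ for every disguise $P$ with $(Pe_{i_0})(B)=0$.*

*Proof.* For each $s$, the vectors $e_s,v^1,\dots,v^r$ form a basis of $\mathbb R^{r+1}$. By (8), all coefficients of $z$ and of $z+Kv^s$ in this basis are at least 1.

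Choose compact convex neighborhoods $U_s$ of $v^s$ in $\Delta(\{0,\dots,r\})$. Take them so small that replacing $(v^1,\dots,v^r)$ by any $\tilde v\in\prod_sU_s$ still gives bases, and changes each of these coefficients by at most $1/2$.

The correspondence $\mathsf{BR}$ has a closed graph jointly in the payoff and the flag. By Lemma 5.1 and compactness, every sufficiently nearby payoff satisfies
$$\mathsf{BR}(\mu_s)=\{e_s\},\qquad \mathsf{BR}(\mu)\subseteq U_s\ \text{ for }\mu\in\Gamma_s,\qquad u_L\le3\ \text{ on }\mathcal N.$$

Let $P$ be as in the statement. Write $Pe_{i_0}=\sum_sx^s$, with $x^s$ supported on $A_s$. Since $\mu_s$ is a vertex, $Pe_{a_s}$ is also supported on $A_s$. We have
$$Z\,P\psi=\sum_s\big[x^s\otimes z+Pe_{a_s}\otimes(z+Kv^s)\big].$$
For $\tilde v\in\prod_sU_s$, expand the second factors of the $s$th term in the basis $e_s,\tilde v^1,\dots,\tilde v^r$. Collecting terms gives
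$$Z\,P\psi=\sum_s\zeta^s(\tilde v)\otimes e_s+\sum_s\xi^s(\tilde v)\otimes\tilde v^s.\tag{9}$$
The vectors $\zeta^s$ and $\xi^s$ are nonnegative and continuous in $\tilde v$, and $\zeta^s$ is supported on $A_s$.

By (8), $\xi^s$ has mass between $K+\frac32$ and $K+5$ on $A_s$. It has mass between $\frac72$ and $9$ on every other class, and none on $B$. Its normalized flag therefore lies in $\Gamma_s$. It follows that
$$\tilde v\longmapsto\prod_s\mathsf{BR}\Big(h\big(\xi^s(\tilde v)/\|\xi^s(\tilde v)\|_1\big)\Big)$$
maps $\prod_sU_s$ into itself. This correspondence has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point.

At a fixed point, every term of (9) is a nonnegative multiple of some $x\otimes y$ with $y\in\mathsf{BR}(h(x))$. Hence $P\psi\in\mathcal N$. ∎

### 5.3 Completing the proof of part 2

Take a payoff in the neighborhood of Lemma 5.2, within distance 1 of (7) in each entry. The non-degenerate payoffs of this kind contain a nonempty open set. Define
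$$\mathcal M'=\operatorname{conv}\big(\mathcal N\cup\{P\psi:P\text{ is a disguise}\}\big).$$
This set contains $\mathcal N$ and is closed under disguises. By Theorem 3.1 it is a menu.

It suffices to use the finitely many extreme disguises in this definition. For each of them, $Pe_{i_0}$ is a vertex of $X(h_{i_0})$. If $(Pe_{i_0})(B)=0$, then $P\psi\in\mathcal N$ by Lemma 5.2. Otherwise $(Pe_{i_0})(B)\ge c_0$ for some $c_0>0$ depending only on the flags, and
$$u_L(P\psi)\ge\frac{c_0\Lambda}{Z}-O(1),$$
where the error does not depend on $\Lambda$. Call these latter points *high*. The point $\psi$ itself is high. For large $\Lambda$, every high point pays the learner more than every point of $\mathcal N$.

Now fix any $u_O$. If a high point maximizes $u_O$ on $\mathcal M'$, then $V_L(\mathcal M',u_O)>V_L(\mathcal N,u_O)$. If none does, the two menus have the same optimal face and give the learner the same value. The first case occurs for all $u_O$ near $u_L$.

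So $\mathcal M'$ Pareto-dominates $\mathcal N$, which is the menu of every no-swap-regret algorithm by Theorem 3.4. By Theorem 4.3, $\mathcal M'$ is no-regret.

Finally, divide the learner's payoffs by $3\Lambda$, so that they lie in $(-1,1)$. Points of $\mathcal N$ then pay at most $1/\Lambda$. For large $\Lambda$, high points pay at least $c=c_0/(4Z)$. Taking $\Lambda\ge1/\varepsilon$ completes the proof of Theorem 4.1. ∎

Since $\mathcal M'\supseteq\mathcal N$, every optimizer also weakly prefers the dominating algorithm. We end with the consequence for manipulation.

**Corollary 5.3.** *In the games of Theorem 4.1(2), Pareto-optimal no-regret algorithms exist. Every such algorithm is manipulable and has worst-case swap regret $\Omega(T)$ in the sense of (2).*

*Proof.* Existence is Theorem 4.3. The menu of such an algorithm contains $\mathcal N$ by Theorem 3.4. It differs from $\mathcal N$, because $\mathcal N$ is dominated. A payoff $u_O$ that strictly separates one of its points from $\mathcal N$ earns more than its Stackelberg value.

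For all large $T$, some optimizer strategy thus induces an expected CSP at a fixed positive distance from $\mathcal N$. By (5), the left side of (2) is then bounded away from zero, whatever labels the algorithm uses. ∎
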